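\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mb}{\overline{M}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Exponential Worst-Case Complexity of BFGS with Cautious and Two-Sided Envelope Safeguarding Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to make the BFGS algorithm converge on non-convex problems is to skip each update whose curvature pair fails a test, such as the Li--Fukushima cautious rule or Li's two-sided geometric envelope. We show that the worst-case price of this safeguard is exponential, and we determine the exponent up to a constant factor. In every dimension $n\ge4$, the number of Wolfe iterations needed to reach gradient norm $\tau$ is $\exp(\Theta(\tau^{-2}))$ for BFGS with a fixed two-sided envelope, and $\exp(\Theta(\tau^{-2-a}))$ for cautious BFGS with threshold $\epsilon\|\nabla f\|^a$. The slowdown also occurs on strongly convex functions with exact line searches: we construct problems on which plain BFGS halves the gradient norm in $O(N)$ iterations, while the safeguarded method needs more than $10^{N-2}$. For L-BFGS with memory depth $m$ and the gradient-dependent envelope proposed by Li, the complexity lies between $\tau^{-m}$ and $\tau^{-m-3}$. We also give a smooth function of two variables on which cautious BFGS, with any memory depth, has a non-stationary cluster point. Finally, inserting one gradient step after each skipped update makes the complexity of safeguarded BFGS polynomial.
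\end{abstract}

\section{Introduction}

Quasi-Newton methods minimize a smooth function $f:\R^n\to\R$ by learning a model of its curvature from successive gradients. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The BFGS algorithm searches along $p_k=-H_kg_k$ and updates the inverse Hessian approximation $H_k\succ0$ by
\begin{equation}\label{eq:H}
H_{k+1}=(I-\rho_ks_ky_k^T)H_k(I-\rho_ky_ks_k^T)+\rho_ks_ks_k^T,\qquad \rho_k=\frac1{y_k^Ts_k}.
\end{equation}
In terms of $B_k=H_k^{-1}$, the update reads
\begin{equation}\label{eq:B}
B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.
\end{equation}
It enforces the \emph{secant condition} $H_{k+1}y_k=s_k$ and satisfies
\begin{equation}\label{eq:trdet}
\tr B_{k+1}=\tr B_k-\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}+\frac{\|y_k\|^2}{y_k^Ts_k},\qquad
\det B_{k+1}=\frac{y_k^Ts_k}{s_k^TB_ks_k}\det B_k
\end{equation}
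[\cite{NW06}]. The step $s_k=\alpha_kp_k$, $\alpha_k>0$, is required to meet the \emph{strong Wolfe conditions}
\begin{equation}\label{eq:wolfe}
f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|,
\end{equation}
where $0<c_1<c_2<1$. These imply $y_k^Ts_k\ge(1-c_2)|g_k^Ts_k|>0$, so $H_{k+1}\succ0$. Norms are Euclidean throughout, and $\kappa(H)=\lambda_{\max}(H)/\lambda_{\min}(H)$ denotes the condition number.

On convex functions, BFGS needs no protection. Its convergence was proved by \cite{Pow76}, and \cite{BN89} recast the analysis in terms of a trace-determinant potential. Explicit rates are now known, both with strong convexity [\cite{JJM24}] and without it [\cite{DJYZ26}]. In the latter case BFGS reaches $\|g_k\|\le\tau$ in $O(\tau^{-2})$ iterations. On non-convex functions it can fail to approach any stationary point [\cite{Dai02,Mas04,Diao26}].

\subsection{Limited-Memory BFGS (L-BFGS)}

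L-BFGS [\cite{LN89}] stores at most $m$ pairs $(s,y)$. It forms $H_k$ by applying \eqref{eq:H} with these pairs, oldest first, to a matrix $\gamma I$. We use the Oren--Spedicato (OS) factor $\gamma=y^Ts/\|y\|^2$ of the newest stored pair [\cite{OS76}]. We write $m=\infty$ for ordinary BFGS, which starts from $H_0=I$ and is never rescaled.

\subsection{Safeguarding by Skipped Updates}

\cite{LF01} restored convergence on non-convex functions by updating only when $y_k^Ts_k/\|s_k\|^2\ge\epsilon\|g_k\|^a$, for fixed $\epsilon,a>0$. With this \emph{cautious update rule}, BFGS satisfies $\liminf_k\|g_k\|=0$ whenever the initial level set is bounded and the gradient is Lipschitz. The version with $a=0$ is commonly used with L-BFGS, for example by \cite{BNT16}.

\cite{Li26a} combined the test for $a=0$ with an upper test $\|y_k\|^2/y_k^Ts_k\le M$. The resulting \emph{two-sided envelope} keeps $\kappa(H_k)$ bounded in L-BFGS. It leads to an $O(\tau^{-2})$ complexity bound whose constant depends on $m$, $\epsilon$ and $M$ [\cite{Li26b}]. Both papers describe the cost of frequent skipping as a slowdown to the speed of gradient descent. To reduce that cost, \cite{Li26a} proposes as an open direction the \emph{dynamic envelope}
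\begin{equation}\label{eq:dyn}
\frac{y_k^Ts_k}{\|s_k\|^2}\ge\epsilon\min\{1,\|g_k\|\},\qquad
\frac{\|y_k\|^2}{y_k^Ts_k}\le M\max\{1,\|g_k\|\}.
\end{equation}

Little is known about what skipping actually costs. On strictly convex quadratics with exact line searches, BFGS with $p$ skipped updates terminates within $n+p$ steps [\cite{KON98}]. For general smooth functions we know of no iteration complexity bound for full-memory BFGS under these rules. A qualitative question has also remained open. \cite{Man24} designed a different cautious L-BFGS method, which retests all stored pairs at every iteration, and proved that all its cluster points are stationary. He notes that no such result is available for the standard cautious rule.

\subsection{Contributions}

BFGS corrects an overly large eigenvalue of $H_k$ by stepping along the corresponding direction and then updating. \textbf{A skipping rule can discard every one of these corrections while accepting the updates that enlarge the eigenvalue.} The matrix then becomes exponentially ill-conditioned, and further skipping freezes it in that state. Let $L$ be the Lipschitz constant of $\nabla f$ and let $\Delta$ bound $f(x_0)-\inf f$. Our results are as follows.

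\begin{itemize}
\item \textbf{Worst-Case Complexity of Safeguarded BFGS:} In \S3 and \S4 we prove matching upper and lower bounds. As $\tau\to0$, the worst-case number of iterations in dimension $n\ge4$ is
\[
\exp\Big(\Theta\Big(\frac{L^2\Delta}{\epsilon\,\tau^{2+a}}\Big)\Big)
\qquad\text{and}\qquad
\exp\Big(\Theta\Big(\frac{\min\{M,L^2/\epsilon\}\,\Delta}{\tau^2}\Big)\Big)
\]
for the cautious rule and for a sufficiently wide two-sided envelope, respectively. One gradient step after each skipped update removes the exponential.

\item \textbf{Exponential Slowdown under Strong Convexity:} In \S5 we show that either safeguard can turn $O(N)$ iterations into more than $10^{N-2}$ on a strongly convex function with condition number $O(N^2)$. The line search is exact, so the result does not depend on a choice of step lengths.

\item \textbf{Gradient-Dependent Envelopes:} In \S4 we show that L-BFGS with the dynamic envelope \eqref{eq:dyn} has complexity $\tau^{-m-O(1)}$. In \S6 we show that, for every memory depth, both \eqref{eq:dyn} and the cautious rule with $a=1$ admit non-stationary cluster points. Thus $\liminf$ cannot be replaced by $\lim$ in the Li--Fukushima theorem.
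\end{itemize}

\section{Envelope-Safeguarded (L-)BFGS}

The following algorithm contains the rules above.

\begin{algorithm}[H]
\caption{Envelope-Safeguarded (L-)BFGS}
\begin{algorithmic}
\Require $x_0$, memory depth $m\in\{1,2,\dots,\infty\}$, tolerance $\tau$, and $\epsilon>0$, $a\ge0$, $M\in(0,\infty]$
\State $H_0\gets I$, $k\gets0$
\While{$\|g_k\|>\tau$}
  \State $x_{k+1}\gets x_k-\alpha_kH_kg_k$, with $\alpha_k>0$ satisfying \eqref{eq:wolfe}
  \If{$y_k^Ts_k/\|s_k\|^2\ge\epsilon\|g_k\|^a$ \textbf{and} $\|y_k\|^2/y_k^Ts_k\le M$}
    \State Form $H_{k+1}$ by the BFGS or L-BFGS update with $(s_k,y_k)$ \Comment{Pair accepted}
  \Else
    \State $H_{k+1}\gets H_k$ \Comment{Pair rejected}
  \EndIf
  \State $k\gets k+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

\noindent
The cautious rule is the case $a>0$, $M=\infty$, and the two-sided envelope is the case $a=0$, $M<\infty$. The dynamic envelope agrees with the case $a=1$, $M<\infty$ as long as $\|g_k\|\le1$. We call a step accepted or rejected according to the fate of its pair; the iterate moves in both cases. We call $y_k^Ts_k/\|s_k\|^2$ the \emph{curvature} of the step.

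\begin{definition}[Worst-Case Iteration Complexity]
For a run of Algorithm 1, let $T$ be the first index with $\|g_T\|\le\tau$. The \textbf{worst-case iteration complexity} $\mathcal T$ is the supremum of $T$ over all runs on all $f:\R^n\to\R$ with $L$-Lipschitz gradient and $f(x_0)-\inf f\le\Delta$.
\end{definition}

\noindent
We use the abbreviations
\begin{equation}\label{eq:abbr}
\delta=\epsilon\tau^a,\qquad \Mb=\min\Big\{M,\frac{L^2}{\delta}\Big\},\qquad X=\frac{\Mb\Delta}{\tau^2},\qquad c_0=c_1(1-c_2).
\end{equation}

\noindent
\textbf{Remark} As in \cite{Pow84}, \cite{Dai02} and \cite{CGT10}, we build examples by prescribing the iterates, gradients and function values, and interpolating afterwards. Every step that we prescribe satisfies
\begin{equation}\label{eq:orth}
g_{k+1}^Ts_k=0,\qquad\text{and hence}\qquad y_k^Ts_k=-g_k^Ts_k .
\end{equation}
The second Wolfe condition then holds for every $c_2$. Two facts identify the search directions for any $m$.
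\begin{enumerate}
\item[(F1)] If $(s,y)$ is the last accepted pair and $g\perp s$, then $H_kg\perp y$, because $H_ky=s$. In a plane this determines the descent direction up to a positive factor.
\item[(F2)] If $\R^n$ is an orthogonal sum of subspaces and each accepted pair lies in one of them, then $H_k$ is block diagonal. For $m=\infty$, an update changes only the block that contains its pair.
\end{enumerate}

\section{Upper Bound on the Condition Number and Iteration Complexity}

We use the potential of \cite{BN89}, scaled as in \cite{JJM24} and \cite{DJYZ26}. The one-step estimate below is essentially Lemma 2.3 of the last paper. Here it applies only to accepted steps, and the rejected steps have to be counted through $\kappa(H_k)$.

\begin{theorem}[Exponential Upper Bound]\label{thm:upper}
Let $m=\infty$, let $\nabla f$ be $L$-Lipschitz, and let $f(x_0)-\inf f\le\Delta$. Put
\[
E=n\Big(\frac1{\Mb}+\ln\Mb-1\Big)+\frac{\Mb\Delta}{c_0\tau^2}.
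\]
Then every run of Algorithm 1 accepts at most $E$ pairs, satisfies $\kappa(H_k)\le4e^E$ throughout, and stops after
\[
T\le\frac{4L\Delta}{c_0\tau^2}\,e^{E}
\]
iterations. If $f$ is convex, the same statements hold with $L$ in place of $\Mb$.
\end{theorem}

\begin{proof}
An accepted pair satisfies $y_k^Ts_k\ge\delta\|s_k\|^2\ge\delta\|y_k\|^2/L^2$, and therefore
\begin{equation}\label{eq:Mb}
\|y_k\|^2\le\Mb\,y_k^Ts_k .
\end{equation}
For convex $f$, every pair satisfies \eqref{eq:Mb} with $L$ in place of $\Mb$. No other property of $\Mb$ is used.

Let $\psi(B)=\tr(B/\Mb)-\ln\det(B/\Mb)-n$. This is the sum of $h(\lambda)=\lambda-1-\ln\lambda\ge0$ over the eigenvalues of $B/\Mb$. For an accepted step, $B_ks_k=-\alpha_kg_k$, and we set
\[
r_k=\frac{\|B_ks_k\|^2}{\Mb\,s_k^TB_ks_k}=\frac{\alpha_k\|g_k\|^2}{\Mb\,|g_k^Ts_k|},\qquad
u_k=\frac{\Mb\,(f(x_k)-f(x_{k+1}))}{c_0\tau^2}.
\]
The Wolfe conditions and $\|g_k\|>\tau$ give
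\[
\frac{s_k^TB_ks_k}{y_k^Ts_k}\le\frac{\alpha_k}{1-c_2}=r_k\,\frac{\Mb\,|g_k^Ts_k|}{(1-c_2)\|g_k\|^2}\le r_ku_k .
\]
By \eqref{eq:trdet} and \eqref{eq:Mb},
\[
\psi(B_{k+1})-\psi(B_k)\le1-r_k+\ln r_k+\ln u_k\le u_k-1 .
\]
A rejected step leaves $\psi$ unchanged. Since $f$ decreases at every step, the $u_k$ sum to at most $\Mb\Delta/(c_0\tau^2)$. Hence
\begin{equation}\label{eq:budget}
\psi(B_k)+\#\{\text{pairs accepted before iteration }k\}\le E .
\end{equation}
This proves the first claim. For $\lambda,\lambda'>0$ we have $h(\lambda)\ge1+\ln(\lambda/4)$ and $h(\lambda')\ge-1-\ln\lambda'$. Applying these to the extreme eigenvalues gives $\psi(B)\ge\ln(\kappa(B)/4)$, which proves the second claim.

Finally, $(1-c_2)|g_k^Ts_k|\le y_k^Ts_k\le L\|s_k\|^2$ at every step. Also $\|H_kg_k\|^2\le\lambda_{\max}(H_k)\,g_k^TH_kg_k$. Therefore
\begin{equation}\label{eq:zout}
f(x_k)-f(x_{k+1})\ge\frac{c_0}{L}\,\frac{(g_k^Ts_k)^2}{\|s_k\|^2}\ge\frac{c_0\|g_k\|^2}{L\,\kappa(H_k)} .
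\end{equation}
Summing over $k<T$ bounds $T$.
\end{proof}

\noindent
Only polynomially many steps are accepted, so the exponential can come only from rejected steps. This suggests a repair.

\begin{corollary}[Polynomial Complexity with a Gradient Step]\label{cor:fix}
In the setting of Theorem \ref{thm:upper}, follow each rejected step by one iteration along $-g_k$ that satisfies \eqref{eq:wolfe} and leaves $H_k$ unchanged. Then
\[
T\le E+\frac{2L\Delta}{c_0\tau^2}+1 .
\]
In particular, $T=O(\tau^{-2})$ as $\tau\to0$ whenever $M<\infty$.
\end{corollary}

\begin{proof}
The new steps decrease $f$ and preserve $\psi$, so \eqref{eq:budget} still holds. By the first inequality in \eqref{eq:zout}, there are at most $L\Delta/(c_0\tau^2)$ of them. Every rejected step, except possibly the last, is followed by one.
\end{proof}

\section{Matching Lower Bound in the Non-Convex Regime}

We first record what a frozen, ill-conditioned matrix does on a perfectly conditioned quadratic. After a change of variables, this is the classical zigzag of steepest descent [\cite{Aka59}].

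\begin{lemma}[Stalling with a Frozen Matrix]\label{lem:stall}
Let $H\succ0$ have orthonormal eigenvectors $u,v$ with eigenvalues $\kappa\lambda,\lambda$, where $\kappa>1$. Let $\bar g=v+\kappa^{-1/2}u$, let $\omega>0$, and let
\[
Q(x)=\bar f+\bar g^T(x-\bar x)+\frac\omega2\|x-\bar x\|^2 .
\]
Starting from $\bar x_0=\bar x$, let $\bar x_{i+1}$ minimize $Q$ along $-H\bar g_i$, where $\bar g_i=\nabla Q(\bar x_i)$. Then every step has curvature $\omega$, the norms $\|\bar g_i\|$ decrease, and
\[
\omega\|\bar x_i-\bar x\|=\|\bar g_i-\bar g\|\le\frac{2i}{\kappa}+\frac2{\sqrt\kappa}.
\]
\end{lemma}

\begin{proof}
Let $\varrho=(\kappa-1)/(\kappa+1)$. The vectors $\bar g_i=\varrho^i(v+(-1)^i\kappa^{-1/2}u)$ satisfy
\[
\bar g_{i+1}=\bar g_i-\frac{2}{(\kappa+1)\lambda}H\bar g_i,\qquad \bar g_{i+1}^TH\bar g_i=0 .
\]
Since $\nabla^2Q=\omega I$, they are the gradients of the iteration. The estimate follows from $1-\varrho^i\le2i/\kappa$.
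\end{proof}

\noindent
The main task is to make $\kappa(H_k)$ large, starting from $H_0=I$, while decreasing $f$ as little as possible. In the next result, $q$ sets the growth of $\kappa(H_k)$ per stage and $\theta$ sets the decrease of $f$ per stage.

\begin{proposition}[Geometric Growth of the Condition Number]\label{prop:amp}
Let $c_1\le1/2$. There is a constant $C_1\ge1$, depending only on $a$, with the following property. Let $r\ge0$ and $N\ge2$ be integers, let $\theta=2^{-r-1/2}$ and $q\ge1$, and suppose that
\begin{equation}\label{eq:hyp}
\frac{q^2}{\theta^2}\le\frac{\Mb}{C_1\delta},\qquad(2q)^N\ge C_1 .
\end{equation}
Suppose also that either $m=\infty$, or $m=N$ and $r=0$. Then there are a function $f\in C^\infty(\R^4)$, with $L$-Lipschitz gradient and bounded level sets, and a run of Algorithm 1 on $f$ such that
\[
f(x_0)-\inf f\le\frac{C_1\tau^2\theta(q+N\theta)}{\delta},\qquad
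\tau<\|g_k\|\le8q\tau\quad\text{for all }k\le\frac{(2q)^{2N}}{C_1}.
\]
\end{proposition}

\begin{proof}
Put $A=8\cdot4^a$, and let $C$ denote constants that depend only on $a$. In Steps 1--4 we work in normalized units, allow $H_0$ to be any positive multiple of $I$, and declare which steps are accepted. In Step 5 we rescale and check that the envelope makes the declared decisions. Function values are assigned by
\begin{equation}\label{eq:half}
f_{k+1}=f_k+\tfrac12g_k^Ts_k .
\end{equation}
Together with \eqref{eq:orth}, this gives \eqref{eq:wolfe}. Split $\R^4$ into two coordinate planes $\Pi$ and $\Pi'$. Each accepted pair will lie in one of them, so (F2) applies.

\medskip\noindent\emph{Step 1: Making the search direction nearly orthogonal to the gradient.}
In a plane, let $\theta_i=2^{1/2-i}$ and $\sigma_i=(-1)^{r+1-i}$, and define
\[
g^{(i)}=\tfrac13(-\theta_i,\ \sigma_i),\qquad s^{(i)}=(1,\ \sigma_{i+1}\theta_{i+1}).
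\]
Then $s^{(0)}$ is a positive multiple of $-g^{(0)}$, and
\[
g^{(i)T}s^{(i)}=-\theta_{i+1},\qquad g^{(i+1)T}s^{(i)}=0,\qquad g^{(i+1)}-g^{(i)}=-2g^{(i+2)}\perp s^{(i+1)} .
\]
Suppose that the block of $H$ in this plane is a multiple of $I$ and that the gradient is $g^{(0)}$. By (F1), we can take the accepted steps $s^{(0)},\dots,s^{(r-1)}$, with successive gradients $g^{(1)},\dots,g^{(r)}$. At the end, since $\theta_{r+1}=\theta$, the gradient and the search direction are
\[
g^{(r)}=-\tfrac13(2\theta,1),\qquad s^{(r)}=(1,\theta).
\]

We begin the run by doing this in $\Pi'$. Call the final gradient and direction $g'$ and $s'$. All later accepted pairs lie in $\Pi$. Hence the block on $\Pi'$ stays fixed if $m=\infty$, and stays a multiple of $I$ if $m=N$ and $r=0$. Whenever the gradient is $g'$, we may therefore take the rejected step $As'$. We call it a \emph{transfer step}. It has $g'^T(As')=-A\theta$, and \eqref{eq:orth} allows the next gradient to be any vector in $\Pi$.

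We take one transfer step to the gradient $g^{(0)}\in\Pi$ and repeat the $r$ accepted steps in $\Pi$.

\medskip\noindent\emph{Step 2: Amplification.}
In $\Pi$ write $[t,u]=(t,\theta u)$ and $\langle t,u\rangle=(\theta t,u)$, so that
\[
\langle t,u\rangle^T[t',u']=\theta(tt'+uu').
\]
For $j=1,\dots,N$ put $\sigma=(-1)^{j-1}$. Stage $j$ starts with a gradient $-\langle1-\beta_j,\sigma\beta_j\rangle$, where $\beta_j\in[\frac13,\frac12]$, for which the search direction is $[1,\sigma]$. By Step 1 this holds for $j=1$ with $\beta_1=\frac13$. The stage consists of three steps.
\begin{enumerate}
\item[(i)] Take the accepted step $s=[1,\sigma]$ with $y=\langle q+1,-q\sigma\rangle$. Then $y^Ts=\theta$. The new gradient is $(q+\beta_j)\nu$, where $\nu=\langle1,-\sigma\rangle\perp s$.
\item[(ii)] Take the rejected step $A[1,(1+1/q)\sigma]$, with new gradient $g'$. This step is orthogonal to $y$, and its inner product with $(q+\beta_j)\nu$ is $-A\theta(1+\beta_j/q)<0$. By (F1) it lies along the search direction.
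\item[(iii)] Take a transfer step. If $j<N$, its new gradient is the starting gradient of stage $j+1$, which we now determine.
\end{enumerate}
Let $B$ be the block of $B_k$ on $\Pi$ after (i). By \eqref{eq:B}, the matrix $B-yy^T/\theta$ is positive semidefinite of rank one and annihilates $s$. So
\[
B=\frac{yy^T+\eta_j\nu\nu^T}{\theta}\quad\text{for some }\eta_j>0 .
\]
Since $\det(y,\nu)=-\sigma\theta$, we have $\det B=\eta_j$. For $s^+=[1,-\sigma]$ we have $y^Ts^+=(2q+1)\theta$ and $\nu^Ts^+=2\theta$. Thus
\[
Bs^+=(2q+1)y+2\eta_j\nu=\big((2q+1)^2+4\eta_j\big)\langle1-\beta_{j+1},-\sigma\beta_{j+1}\rangle,
\quad
\beta_{j+1}:=\frac{q(2q+1)+2\eta_j}{(2q+1)^2+4\eta_j}.
\]
The number $\beta_{j+1}$ lies between $q/(2q+1)\ge\frac13$ and $\frac12$. The gradient $-\langle1-\beta_{j+1},-\sigma\beta_{j+1}\rangle$ has search direction $s^+$, as stage $j+1$ requires.

Because $s^{+T}Bs^+=\theta((2q+1)^2+4\eta_j)$, the determinant formula \eqref{eq:trdet} gives
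\begin{equation}\label{eq:eta}
\eta_{j+1}=\frac{\eta_j}{(2q+1)^2+4\eta_j}.
\end{equation}
This also holds when $m=N$ and $r=0$, since then no pair is dropped and all $N$ pairs have the same OS factor. It follows that $\eta_2\le\frac14$ and $\eta_N\le\frac14(2q)^{-2(N-2)}$. Moreover $\lambda_{\max}(B)\ge\|y\|^2/\theta\ge q^2/\theta$. After stage $N$, the block on $\Pi$ therefore has condition number
\begin{equation}\label{eq:kappa}
\kappa=\frac{\lambda_{\max}(B)^2}{\eta_N}\ge\frac{(2q)^{2N}}{4\theta^2}.
\end{equation}

\medskip\noindent\emph{Step 3: Stalling.}
Let the last transfer step end at $x_K=\bar x$, with the gradient $\bar g\in\Pi$ that Lemma \ref{lem:stall} associates with this block of $H$. Put $\bar f=f_K$ and $\omega=\theta/A$. Append the first $\lfloor\omega\kappa/32\rfloor$ steps of that lemma, all rejected. They satisfy \eqref{eq:orth} and \eqref{eq:half}.

If $C_1\ge128A$, then \eqref{eq:hyp} and \eqref{eq:kappa} give $2/\sqrt\kappa\le\omega/16$. The appended iterates thus satisfy $\|\bar x_i-\bar x\|\le\frac18$ and $\|\bar g_i-\bar g\|\le\omega/8$. The total number of steps is at least $\omega\kappa/32\ge(2q)^{2N}/C_1$.

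The formulas above, with $\theta^2\le\frac12$, give the following bounds.
\begin{equation}\label{eq:table}
\begin{array}{ll}
\text{All iterates:}&\frac13\le\|g_k\|\le2q.\\[3pt]
\text{Accepted steps:}&\|g_k\|\le1,\quad y_k^Ts_k\ge\theta,\quad\|s_k\|^2\le2,\quad\|y_k\|^2\le3q^2.\\[3pt]
\text{Rejected steps:}&y_k^Ts_k/\|s_k\|^2\le2\theta/A.
\end{array}
\end{equation}
Since $\sum_i\theta_i<3$, we also have $f_0-f_K\le C(1+N\theta)$. Each decrease $f_k-f_{k+1}$ with $k<K$ is at most $A$.

\medskip\noindent\emph{Step 4: Interpolation.}
Let $t(x)$ be the sum of the first coordinates of $x$ in $\Pi$ and in $\Pi'$. Each step with $k<K$ increases $t$ by at least $1$. Choose a smooth nonincreasing function $F$ with $|F''|\le C$ that equals $f_k$ on $|t-t(x_k)|\le\frac25$ for each $k\le K$, and that is constant to the left of $t(x_0)$ and to the right of $t(x_K)$. Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $\|x\|\le\frac18$ and to $0$ on $\|x\|\ge\frac14$. Define
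\[
\hat f(x)=F(t(x))+\sum_{k=0}^K\chi(x-x_k)\,g_k^T(x-x_k)+\frac\omega2\,\chi(x-\bar x)\|x-\bar x\|^2+R(x).
\]
Here $R\ge0$ is smooth, vanishes on a ball containing the supports of all the cutoffs, tends to infinity with $\|x\|$, and has $\|\nabla^2R\|\le1$.

The balls of radius $\frac14$ about $x_0,\dots,x_K$ are disjoint. The function $F\circ t$ is constant on each of them, because $\sqrt2/4<\frac25$. Hence $\hat f$ has the prescribed values and gradients at these points, and $\hat f=Q$ on $\|x-\bar x\|\le\frac18$. It has bounded level sets, and
\[
\|\nabla^2\hat f\|\le Cq,\qquad \hat f(x_0)-\inf\hat f\le C(q+N\theta).
\]

\medskip\noindent\emph{Step 5: Scaling.}
Put $G=4\tau$ and $\Lambda=A\delta/(4\theta)$, and let $f(x)=(G^2/\Lambda)\hat f(\Lambda x/G)$. This multiplies gradients by $G$ and both envelope ratios by $\Lambda$. The initial matrix $I$ for $f$ corresponds to $\Lambda I$ for $\hat f$.

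By \eqref{eq:table}, all gradient norms now lie in $(\tau,8q\tau]$. A step declared rejected has curvature at most $2\theta\Lambda/A=\delta/2<\epsilon\|g_k\|^a$, so it is rejected. A step declared accepted has
\[
\frac{y_k^Ts_k}{\|s_k\|^2}\ge\frac{\Lambda\theta}2=\epsilon(4\tau)^a\ge\epsilon\|g_k\|^a,\qquad
\frac{\|y_k\|^2}{y_k^Ts_k}\le\frac{3q^2\Lambda}\theta=\frac{3A}{4}\cdot\frac{\delta q^2}{\theta^2}.
\]
The Lipschitz constant of $\nabla f$ is at most $C\delta q/\theta$. For large $C_1$, condition \eqref{eq:hyp} makes the second ratio at most $M$ and the Lipschitz constant at most $L$. Finally, $G^2/\Lambda\le8\tau^2\theta/\delta$ gives the bound on $f(x_0)-\inf f$.
\end{proof}

\begin{theorem}[Worst-Case Complexity of Safeguarded BFGS]\label{thm:main}
Let $m=\infty$, $n\ge4$ and $c_1\le1/2$. There is a constant $C\ge1$, depending only on $a$, such that
\[
\mathcal T\ge\exp\Big(\frac{\Mb\Delta}{C\tau^2}\Big)\qquad\text{whenever}\quad\Mb\ge C\delta\quad\text{and}\quad\Delta\ge\frac{C\tau^2}{\sqrt{\delta\Mb}} .
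\]
The bound is attained by $C^\infty$ functions with bounded level sets. Consequently, as $\tau\to0$ with all other parameters fixed,
\[
\ln\mathcal T=
\begin{cases}
\Theta\Big(\dfrac{L^2\Delta}{\epsilon\,\tau^{2+a}}\Big)&\text{for the cautious rule},\\[10pt]
\Theta\Big(\dfrac{\min\{M,L^2/\epsilon\}\,\Delta}{\tau^2}\Big)&\text{for the two-sided envelope with }\min\{L,M\}\ge C\epsilon .
\end{cases}
\]
The implied constants depend only on $a$, $c_1$ and $c_2$.
\end{theorem}

\begin{proof}
It suffices to treat $n=4$, since further variables can be added with the objective $\frac L2\|\cdot\|^2$ and initial value $0$. Apply Proposition \ref{prop:amp} with $q=1$ and the largest $r$ for which $\theta^{-2}\le\Mb/(C_1\delta)$. Such an $r\ge0$ exists if $C\ge2C_1$, and then $\theta^2\le4C_1\delta/\Mb$. With $C_2=4C_1^2$, the proposition gives
\[
f(x_0)-\inf f\le C_2\Big(\frac{\tau^2}{\sqrt{\delta\Mb}}+\frac{N\tau^2}{\Mb}\Big).
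\]
Take $N=\lfloor X/(2C_2)\rfloor$. The right side is then at most $\Delta$ if $C\ge2C_2$. The hypotheses imply $X\ge C(\Mb/\delta)^{1/2}\ge C$. For large $C$ we therefore have $N\ge\max\{2,X/(4C_2)\}$ and $2^N\ge C_1$. So the proposition applies, and $T\ge4^N/C_1\ge2^N\ge e^{X/C}$.

For the cautious rule, $\Mb=L^2/\delta$ and $\delta\to0$. For the two-sided envelope, $\delta=\epsilon$ and $\Mb\ge C\epsilon$ are fixed. In both cases the hypotheses hold for small $\tau$. Theorem \ref{thm:upper} gives the matching bound $\ln\mathcal T\le X/c_0+O(\ln(1/\tau))$.
\end{proof}

\noindent
With finite memory only $m$ stages are available, so we take $q$ as large as possible instead.

\begin{corollary}[Complexity of L-BFGS with the Dynamic Envelope]\label{cor:dyn}
Let $2\le m<\infty$, $n\ge4$, $c_1\le1/2$ and $M<\infty$, and use the test \eqref{eq:dyn} in Algorithm 1. As $\tau\to0$ with all other parameters fixed,
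\[
\mathcal T=\Omega(\tau^{-m})\qquad\text{and}\qquad\mathcal T=O(\tau^{-m-3}).
\]
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:amp} with $a=1$, $r=0$, $N=m$ and $q^2=\Mb/(2C_1\delta)=\Theta(1/\tau)$. The initial gap and the gradient norms are $O(\tau^{1/2})$. For small $\tau$ the gap is thus at most $\Delta$, and the test coincides with \eqref{eq:dyn}. Hence $\mathcal T\ge(2q)^{2m}/C_1=\Omega(\tau^{-m})$.

For the upper bound we use the usual norm estimates (cf.\ Lemma 4.1 of \cite{Man24}). Every run has $\|g_k\|^2\le2L\Delta$. For small $\tau$, all accepted pairs therefore lie in the fixed envelope with parameters $\epsilon\tau$ and $M'=M\max\{1,\sqrt{2L\Delta}\}$, and $W=M'/(\epsilon\tau)\ge1$. For such pairs,
\[
\|I-\rho ys^T\|^2=\rho^2\|y\|^2\|s\|^2\le W,\qquad \frac1{M'}\le\gamma\le\rho\|s\|^2\le\frac1{\epsilon\tau}.
\]
Once a pair is stored, \eqref{eq:H} gives $\|H_k\|\le(m+1)W^m/(\epsilon\tau)$ and \eqref{eq:B} gives $\|B_k\|\le(m+1)M'$. So $\kappa(H_k)\le(m+1)^2W^{m+1}$, and \eqref{eq:zout} completes the proof.
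\end{proof}

\noindent
\textbf{Remark} \cite{Li26a} applies a trace-determinant recursion to $H_k$ rather than to $B_k$. The explicit constant obtained there would give $\lambda_{\max}(H_k)=O(m\ln m)$ for fixed $n$, $\epsilon$ and $M$. This cannot hold in general, since \eqref{eq:eta} gives geometric growth in $m$. The qualitative conclusion that $\kappa(H_k)$ is bounded for fixed $m$ and a fixed envelope remains true, by the norm estimates just used.

\section{Exponential Lower Bound in the Strongly Convex Regime}

The construction in \S4 uses non-convexity to reset the gradient at will. We now show that the safeguard also causes an exponential slowdown on functions where it is not needed at all. We use the interpolation theorem of \cite{THG17}. We recall its proof because we also need a lower bound on the interpolant.

\begin{lemma}[Strongly Convex Interpolation, \cite{THG17}]\label{lem:interp}
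Let $0\le\mu<L$, and let $(x_i,g_i,f_i)$ be finitely many triples. Put $\tilde g_i=g_i-\mu x_i$ and $\tilde f_i=f_i-\frac\mu2\|x_i\|^2$. Suppose that, for all $i$ and $k$,
\begin{equation}\label{eq:interp}
D_{ik}:=f_i-f_k-g_k^T(x_i-x_k)\ge\frac\mu2\|x_i-x_k\|^2+\frac{\|\tilde g_i-\tilde g_k\|^2}{2(L-\mu)} .
\end{equation}
Then there is a $\mu$-strongly convex $f$ with $L$-Lipschitz gradient such that $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$, and
\[
\inf f\ge\min_i\Big\{\tilde f_i-\frac{\|\tilde g_i\|^2}{2(L-\mu)}\Big\}.
\]
\end{lemma}

\begin{proof}
The function $\varphi(g)=\max_i\{g^Tx_i-\tilde f_i+\|g-\tilde g_i\|^2/(2(L-\mu))\}$ is strongly convex with modulus $1/(L-\mu)$. So its conjugate $\varphi^*$ is convex with $(L-\mu)$-Lipschitz gradient. Condition \eqref{eq:interp} says that the $k$-th term attains the maximum at $g=\tilde g_k$. Hence $x_k\in\partial\varphi(\tilde g_k)$, which gives $\nabla\varphi^*(x_k)=\tilde g_k$ and $\varphi^*(x_k)=\tilde f_k$. Take $f=\varphi^*+\frac\mu2\|\cdot\|^2$, and note that $f\ge-\varphi(0)$.
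\end{proof}

\begin{theorem}[Exponential Slowdown with Exact Line Searches]\label{thm:convex}
Let $m=\infty$, $200\le M\le\infty$ and $c_1\le1/20$. Suppose that
\[
N=\Big\lfloor\frac1{2\epsilon(2\tau)^a}\Big\rfloor
\]
exceeds a constant that depends only on $a$. Put $L=10^4$ and $\mu=10^{-4}N^{-2}$. Then there is a $\mu$-strongly convex $f:\R^{4N+3}\to\R$ with $L$-Lipschitz gradient such that
\[
\|\nabla f(0)\|=2\tau,\qquad f(0)-\min f\le8N\tau^2,
\]
and the following holds for Algorithm 1 with $x_0=0$ and exact line searches. For every $k\le10^{N-2}$, we have $\|g_k\|>\tau$ and the step $s_k$ satisfies \eqref{eq:wolfe}.
\end{theorem}

\begin{proof}
We construct the example with $\|g_0\|=1$ and then replace $f(x)$ by $(2\tau)^2f(x/(2\tau))$. This scaling changes neither the matrices $H_k$ nor the envelope ratios. Before scaling, the tolerance is $\frac12$ and the lower threshold is $\delta_0\|g_k\|^a$, where
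\[
\frac1{3N}\le\delta_0:=\epsilon(2\tau)^a\le\frac1{2N}.
\]
The space is the orthogonal sum of two copies of $\R^{2N+1}$ and a line spanned by a unit vector $v$. We describe the first copy and use primes for the second.

\medskip\noindent\emph{Step 1: The accepted steps.}
Let $e_1,\dots,e_{2N+1}$ be the standard basis. Put $z_j=e_1+\dots+e_j$ and $\zeta_j=e_j-e_{j+1}$. Then $\zeta_j^Tz_l$ equals $1$ if $j=l$ and $0$ otherwise. Define
\[
y^{(j)}=\begin{cases}\zeta_j,&1\le j\le N,\\ \zeta_j+10\zeta_{j-1},&N<j\le2N,\end{cases}
\qquad w_j=y^{(j)}-e_j .
\]
The $j$-th accepted step in this copy is $z_j$. It changes the gradient from $-e_j$ to $w_j$, and $w_j\perp z_j$. For $j\le N$ we have $w_j=-e_{j+1}$; this initial part is the conjugate gradient staircase that appears in Proposition 4.1 of \cite{DJYZ26}. For $j>N$ we have $w_j=-e_{j+1}+10\zeta_{j-1}$ and $\|w_j\|^2=201$.

After $j$ accepted steps in this copy, its block of $B_k$ is
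\[
B^{(j)}=\sum_{l\le j}y^{(l)}y^{(l)T}+\sum_{l>j}e_le_l^T .
\]
Indeed, this formula gives $B^{(j-1)}z_j=e_j$, so $z_j$ is the search direction for the gradient $-e_j$. Since $e_j^Tz_j=y^{(j)T}z_j=1$, the update \eqref{eq:B} then replaces $e_je_j^T$ by $y^{(j)}y^{(j)T}$. The step passes the envelope test, because the gradient has norm $1$, the curvature is $1/j\ge\delta_0$, and $\|y^{(j)}\|^2\le182\le M$.

\medskip\noindent\emph{Step 2: The rejected steps.}
Let $V_N=1$ and $V_j=100V_{j-1}+1$. For $N<j\le2N$ put
\[
P_j=z_{j+1}+100V_{j-1}z_j+\sum_{l=N}^{j-1}(-10)^{j-l}V_lz_l,\qquad d_j=\frac{P_j}{100V_{j-1}} .
\]
We have $y^{(l)T}P_j=(-10)^{j-l}$ for $N\le l<j$, while $y^{(l)T}P_j=0$ for $l<N$ and for $l=j$. Telescoping gives
\[
B^{(j)}P_j=e_{j+1}+\sum_{l=N}^{j-1}(-10)^{j-l}y^{(l)}=e_{j+1}-10\zeta_{j-1}=-w_j .
\]
So $d_j$ is the search direction for the gradient $w_j$. Write $d_j=\sum_{l=N}^{j+1}\pi_{j,l}z_l$, with $\pi_{j,l}=0$ outside this range. Since $V_l\le100^{-(j-1-l)}V_{j-1}$ for $l<j$,
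\begin{equation}\label{eq:pi}
0<\pi_{j,j+1}\le\tfrac1{100},\qquad\pi_{j,j}=1,\qquad\pi_{j,j-1}=-\tfrac1{10},\qquad|\pi_{j,l}|\le10^{l-j}\quad(l<j).
\end{equation}
It follows that
\begin{equation}\label{eq:d}
e_l^Td_j\ge\tfrac89\quad(l\le j),\qquad 1\le-w_j^Td_j=1+\pi_{j,j+1}\le1.01,\qquad\tfrac89\sqrt N\le\|d_j\|\le2\sqrt N .
\end{equation}
Consider a step $\ell d_j$ with $\ell\ge4$ that starts at the gradient $w_j$ and ends at a gradient orthogonal to this copy. It satisfies \eqref{eq:orth}. Its curvature is at most $1.01\cdot81/(4\cdot64N)<1/(3N)$, and $\|w_j\|\ge1$. It is therefore rejected.

\medskip\noindent\emph{Step 3: The run.}
Starting from $x_0=0$, take the steps
\[
z_1,\dots,z_{N+1},\ 4Nd_{N+1},\qquad z'_1,\dots,z'_{N+1},\ 4d'_{N+1},
\]
followed by
\[
z_j,\ 4d_j,\ z'_j,\ 4d'_j\qquad\text{for }j=N+2,\dots,2N .
\]
The gradient is $-e_j$ at the start of $z_j$ and $w_j$ at the start of a multiple of $d_j$, and likewise in the second copy. By (F2) and Steps 1 and 2, this is consistent with the algorithm. Let $x_K$ be the endpoint.

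Let $\kappa$ be the largest eigenvalue of the first block of $H_K$, with unit eigenvector $u$. We have $w_{2N}^TH_Kw_{2N}=-w_{2N}^TP_{2N}=V_{2N}\ge100^N$. Hence
\[
\kappa\ge100^N/201,\qquad H_Kv=v .
\]
Set $g_K=v+\kappa^{-1/2}u$, which is orthogonal to the second copy.

To assign values, regard the step $4Nd_{N+1}$ as $N$ \emph{units}, each equal to $4d_{N+1}$, and regard every other step as one unit. Let $t_k$ be the number of units before $x_k$, and set $f_k=-t_k/4$ for $k\le K$. Then $t_K\le7N$. By \eqref{eq:d}, $|g_k^Ts_k|$ is at most $4.04$ per unit. So the first Wolfe condition holds for $c_1\le1/20$.

Now append $\lfloor\sqrt\kappa\rfloor$ steps of Lemma \ref{lem:stall}, with $\bar x=x_K$, $\bar f=f_K$ and $\omega=1/(4N)$. Take their values and gradients from $Q$, and set $t_k=t_K$ for $k>K$. By that lemma,
\begin{equation}\label{eq:close}
(x_k,g_k,f_k)=(x_K,v,f_K)+O(N10^{-N})\qquad\text{for }k\ge K .
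\end{equation}
For large $N$, these gradients have norm above $\frac12$ and satisfy $\delta_0\|g_k\|^a>\omega$. So the appended steps are rejected. They satisfy \eqref{eq:wolfe}, and there are more than $10^{N-2}$ of them.

\medskip\noindent\emph{Step 4: Convexity.}
Fix $k<K$. The gradient $g_k$ is orthogonal to every unit in the other copy. We claim that a unit $U$ in the same copy satisfies
\begin{equation}\label{eq:units}
g_k^TU\le-1\ \text{ if $U$ comes after }x_k,\qquad g_k^TU\ge-\tfrac1{25}\ \text{ if $U$ comes before }x_k .
\end{equation}

Suppose first that $g_k=-e_j$. The later units are $z_l$ and $4d_l$ with $l\ge j$. For these, $e_j^Tz_l=1$ and $e_j^Td_l\ge\frac89$. The only earlier unit that can have a nonzero product with $g_k$ is $4d_{j-1}$, and that product is $-4\pi_{j-1,j}\ge-\frac1{25}$.

Suppose next that $g_k=w_j$ with $j>N$. The later units are $4d_j$, which is covered by \eqref{eq:d}, and $z_l$ and $4d_l$ with $l>j$. For these, $w_j^Tz_l=-1$ and $w_j^Td_l\le-\frac89+\frac1{10}$ by \eqref{eq:pi}. The earlier units are $z_l$ with $l\le j$ and $4d_l$ with $l<j$. For these, $w_j^Tz_l\in\{0,10\}$ and $w_j^Td_l=10\pi_{l,j-1}\ge0$. This proves \eqref{eq:units}.

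In every initial segment of the units after $x_k$, at least one third belong to the copy of $g_k$. Indeed, the sequence begins either with at least $N$ units of that copy and then $N+2$ of the other, or with at least one unit of that copy and then at most two of the other. From then on the copies alternate in groups of two.

By \eqref{eq:units}, we obtain $D_{ik}\ge(\frac13-\frac14)(t_i-t_k)$ for $k<i\le K$, and $D_{ik}\ge(\frac14-\frac1{25})(t_k-t_i)$ for $i<k$. If $g_K$ is replaced by $v$, which is orthogonal to all units, then $D_{iK}=(t_K-t_i)/4$ for $i<K$. Each unit has length at most $8\sqrt N$, so $\|x_i-x_k\|^2\le448N^2|t_i-t_k|$ for $i,k\le K$.

The perturbation \eqref{eq:close} changes these quantities by $O(N^310^{-N})$. For large $N$ and all pairs with $t_i\ne t_k$, we conclude that
\[
D_{ik}\ge\frac{|t_i-t_k|}{13},\qquad\frac\mu2\|x_i-x_k\|^2\le0.0225\,|t_i-t_k| .
\]
Also $\|\tilde g_i\|\le\sqrt{201}+O(N^{-1/2})\le15$ for all $i$. Thus
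\[
D_{ik}-\frac\mu2\|x_i-x_k\|^2\ge\frac1{20}\ge\frac{30^2}{2(L-\mu)},
\]
which proves \eqref{eq:interp} for these pairs. Distinct points with $t_i=t_k$ both take their data from $Q$. They satisfy \eqref{eq:interp} because $\mu\le\omega\le L$.

Lemma \ref{lem:interp} now provides $f$. For large $N$ it gives $\min f\ge-\frac74N-0.0225\cdot7N-1\ge-2N$, while $f(0)=0$. By strong convexity and \eqref{eq:orth}, each prescribed step is the unique exact line-search step. Scaling completes the proof.
\end{proof}

\noindent
\textbf{Remark} On this function, BFGS without a safeguard reaches $\|g_k\|\le\tau$ in $O(N)$ iterations from the same $x_0$ and $H_0$, with any Wolfe steps. This follows from \eqref{eq:budget} with $L$ in place of $\Mb$, since every pair is then accepted. Steepest descent also needs $O(N)$ iterations, by \eqref{eq:zout}. The safeguarded method needs $\exp(\Omega(N))=\exp(\Omega(\sqrt{L/\mu}))$ iterations, and the convex case of Theorem \ref{thm:upper} shows that this exponent has the right order for the example. The integer $N$ is large when the threshold is small, so making the test more permissive does not remove the problem.

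\section{Convergence Analysis of Gradient-Dependent Envelopes}

With finite memory and a fixed envelope, $\kappa(H_k)$ is bounded and \eqref{eq:zout} gives $\|g_k\|\to0$. We show that this conclusion is lost when the threshold is proportional to the gradient norm.

\begin{theorem}[A Non-Stationary Cluster Point]\label{thm:cluster}
Let $a=1$, $\epsilon>0$, $M\in(0,\infty]$, $c_1\le1/2$ and $\tau=0$. There are a function $f\in C^\infty(\R^2)$, with Lipschitz gradient and bounded level sets, and a sequence $\{x_k\}$ that is a run of Algorithm 1 for every $m\in\{1,2,\dots,\infty\}$, such that
\[
\liminf_{k\to\infty}\|g_k\|=0,\qquad\limsup_{k\to\infty}\|g_k\|=\tfrac12 .
\]
The sequence has exactly two cluster points, and one of them is not stationary. All $\|g_k\|\le1$, so the sequence is also a run under the dynamic envelope \eqref{eq:dyn}.
\end{theorem}

\begin{proof}
The scaling $f(x)\mapsto f(\epsilon x)/\epsilon$ preserves gradients and multiplies both envelope ratios by $\epsilon$. We may therefore assume $\epsilon=1$, provided that we allow any $M$ and any positive multiple of $I$ as $H_0$. For $j\ge0$ let
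\[
d_j=(1,2^{-j}),\qquad\nu_j=(-2^{-j},1),\qquad\eta_j=2^{-j^2}\min\Big\{\frac15,\frac M{160}\Big\}.
\]
Then $\nu_j^Td_l=2^{-l}-2^{-j}$. We prescribe the following cycle of three steps.
\[
\begin{array}{c|c|c|c}
k&\text{first coordinate of }x_k&g_k&\text{direction of }s_k\\[2pt]\hline
3j&1/(j+1)&\eta_j\nu_{j-1}&d_j\\[2pt]
3j+1&1/(j+1)+2^{-j-2}&3\eta_j\nu_j&d_{j+1}\\[2pt]
3j+2&3+1/(j+1)&\frac12\nu_{j+1}&-d_j
\end{array}
\]
The one exception is the initial gradient, which is $g_0=-\eta_0d_0$. Every step is a descent step and satisfies \eqref{eq:orth}. We assign values by \eqref{eq:half}, so that \eqref{eq:wolfe} holds.

We first check the envelope decisions. We have $s_{3j}=2^{-j-2}d_j$. Also $y_{3j}=2\eta_j\nu_{j+1}$ for $j\ge1$, and $y_0=4\eta_0\nu_1$. In all cases $y_{3j}^Ts_{3j}\ge4^{-j-1}\eta_j$ and $\|y_{3j}\|^2\le20\eta_j^2$. Hence
\[
\frac{y_{3j}^Ts_{3j}}{\|s_{3j}\|^2}\ge2\eta_j\ge\|g_{3j}\|,\qquad
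\frac{\|y_{3j}\|^2}{y_{3j}^Ts_{3j}}\le80\cdot4^j\eta_j\le M ,
\]
and step $3j$ is accepted. The other two steps have length greater than $1$. By \eqref{eq:orth}, their curvature is at most $\|g_k\|/\|s_k\|<\|g_k\|$, so they are rejected.

We next check the directions. The step $s_0$ is along $-g_0$. After step $3j$, the same matrix $H$ is used three times. By (F1), $-H\nu_j$ is a positive multiple of $d_{j+1}$, which gives the directions of $s_{3j+1}$ and $s_{3j+3}$. By the secant condition, $H\nu_{j+1}$ is a positive multiple of $d_j$, which gives the direction of $s_{3j+2}$.

It remains to construct $f$. During cycle $j$, the second coordinate and the assigned value change by $O(2^{-j})$. Translate both so that their limits are $0$. They are then $O(2^{-j})$ during cycle $j$, and the cluster points are $(0,0)$ and $(3,0)$. The first coordinates are all distinct, because $2^{-j-2}<1/(j(j+1))$ for $j\ge1$.

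Start with a smooth function that vanishes near $(0,0)$, equals half the second coordinate near $(3,0)$, and equals $\|x\|^2$ outside a large ball. Let $\chi$ be a cutoff on $\R^2$ as in \S4. For all large $j$, add the following corrections.
\begin{enumerate}
\item[(i)] At $x_{3j+2}$, add $\chi(j^2(x-x_{3j+2}))$ times the affine function that corrects the value and gradient there. Its coefficients are $O(2^{-j})$.
\item[(ii)] At $x_{3j}$, add $f_{3j}\,\chi(j^2(x-x_{3j}))$. For large $j$, this term is constant near both $x_{3j}$ and $x_{3j+1}$. The remaining errors in value and gradient at these two points are $O(\eta_j)$.
\item[(iii)] For $k=3j$ and $k=3j+1$, remove these errors by adding $\chi(2^{j+2}(x-x_k))$ times an affine function with coefficients $O(\eta_j)$.
\end{enumerate}
For large $j$, no correction contains in its support an iterate other than those named. For each $p$, the corrections in cycle $j$ have $C^p$ norm $O(2^{-j}j^{2p}+2^{-j^2+pj})$, which is summable in $j$. So their sum is $C^\infty$ with compact support. The finitely many remaining iterates are isolated, and we correct them with further small cutoffs.

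The resulting $f$ has all the prescribed values and gradients. It equals $\|x\|^2$ outside a ball, so its gradient is Lipschitz and its level sets are bounded. By continuity, $\nabla f(3,0)=\lim_j\frac12\nu_{j+1}=(0,\frac12)$.
\end{proof}

\section{Discussion}

An envelope controls each accepted pair, but it does not control the cumulative effect of many such pairs. In plain BFGS on a convex function, that effect is harmless, because every poor search direction produces an update that lowers the potential $\psi$. A rejected step leaves $\psi$ unchanged, so the same poor matrix can be used indefinitely. The potential can rise to order $\Mb\Delta/\tau^2$, and the running time is exponential in this quantity. Theorems \ref{thm:upper} and \ref{thm:main} show that this describes the worst case exactly, up to a constant in the exponent. In particular, frequent skipping can be far slower than gradient descent.

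The two sides of the envelope play different roles in these results. The upper test supplies inequality \eqref{eq:Mb}, and so limits the number of accepted steps. The lower test is responsible for every rejection in our examples. Corollary \ref{cor:fix} shows that neither test has to be abandoned in BFGS: it is enough to respond to a rejection with one gradient step. This keeps the accumulated matrix and does not alter any run in which no pair is rejected.

Our results concern the worst case in exact arithmetic, and they do not contradict the good performance reported by \cite{Li26a,Li26b}. In \S4 and \S6 the step lengths satisfy the strong Wolfe conditions for every $c_1\le1/2$ and every admissible $c_2$, but we do not claim that a particular line-search routine selects them. Theorem \ref{thm:convex} involves no such choice, although its dimension grows with $N$. Two questions remain open: whether an exponential lower bound holds for convex functions in a fixed dimension, and whether one holds for the bracketing line searches used in software.

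\end{document}
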